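# The Limit Process for a Change Point in Variance Function: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Kang and Huh (2002), which asserts that a difference of one-sided kernel variance estimators, rescaled around a jump, converges to a Brownian motion with drift. We show that this assertion fails in every model satisfying its assumptions. Under weaker assumptions than theirs, we give a short proof that the process is uniformly close on compact sets to an explicit step process. If the conditional law of the squared error has one-sided limits at the jump, the weak limit is compound Poisson. Without such a condition there may be no limit. The $n^{-1}$ rate for the estimated location is recovered when both bandwidths are of larger order than $n^{-1/2}$.

KEY WORDS. *Compound Poisson process; Discontinuity point; One-sided kernel; Squared residuals; Weak convergence.*

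## 1. Introduction

A jump in the variance of regression errors can be located by smoothing the squared residuals on each side of a candidate point and comparing the two values. The accuracy of this method depends on how the difference behaves very near the true jump.

We work with independent and identically distributed pairs $(X_i,Y_i)$ such that

$$Y_i=m(X_i)+e_i,\qquad E(e_i\mid X_i)=0,\qquad E(e_i^2\mid X_i)=v(X_i),\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ have density $f$, and $v$ jumps at a point $\tau\in(0,1)$. Kang and Huh (2002) adapted the one-sided kernel method of Müller (1992) and Loader (1996) to this model. Their Theorem 1 states that the difference process, viewed at scale $n^{-1}$ around $\tau$, has a Brownian limit with drift. They deduce the limit laws of their location and jump size estimators from it. A journal version is Kang and Huh (2006); our comments refer only to the 2002 text.

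That theorem is false, so we cannot prove it as stated. Moving the estimation point by $z/n$ carries only $O_P(1)$ observations across the ends of the windows, and with probability bounded away from zero it carries none. The process therefore keeps a positive mass near zero, which a Gaussian limit does not allow.

Compound Poisson limits are well known in related problems. The closest earlier work is Grégoire and Hamrouni (2002), who obtained such a limit, and the rate $n^{-1}$, for local linear estimation of a jump in the mean under random design. See also Porter and Yu (2015), and, for parametric models, Chan (1993) and Grønneberg, Hermansen and Hjort (2026). The form of the limit is thus not our idea. Those papers treat other estimators, and we use none of their results.

Our contribution is the disproof, together with a short proof of the corrected statement for estimated residuals. The proof rests on one exact identity for weighted means and on splitting the kernel into two steps and an integral of its derivative. It needs no covariance calculation for the process, no tightness criterion and no uniform rate for the estimated mean. A separate argument gives the rate $n^{-1}$ under an added bandwidth condition. We do not treat the limit laws of the two estimators, or the $L_p$ bound for the whole variance function in Theorem 2 of Kang and Huh (2002).

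## 2. Estimators and theoretical properties

The functions in model (1) are subject to the following conditions.

(A.1) $v$ is Lipschitz on $[0,\tau)$ and on $(\tau,1]$. Its one-sided limits $v_\pm$ at $\tau$ satisfy $\Delta=v_+-v_->0$.

(A.2) $f$ has support $[0,1]$, where it is Lipschitz and bounded away from zero.

(A.3) $m$ is Lipschitz.

The mean is estimated by

$$\widehat m(x)=\sum_{j=1}^n L\Big(\frac{X_j-x}{h_1}\Big)Y_j\Big/\sum_{j=1}^n L\Big(\frac{X_j-x}{h_1}\Big),$$

with a kernel and bandwidth as follows.

(A.4) $L$ is nonnegative and symmetric, has support $[-1,1]$, and is Lipschitz there.

(A.5) $h_1\to0$ and $nh_1/\log n\to\infty$.

Write $R_i=\{Y_i-\widehat m(X_i)\}^2$ for the squared residuals and $S_i=e_i^2$ for the squared errors. For a second kernel $K$ and bandwidth $h$ (the $h_2$ of Kang and Huh), put

$$k_i^+(x)=K\Big(\frac{X_i-x}{h}\Big)1\{X_i>x\},\qquad k_i^-(x)=K\Big(\frac{x-X_i}{h}\Big)1\{X_i>x-h\},$$

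$$\widehat f_\pm(x)=\frac1{nh}\sum_{i=1}^n k_i^\pm(x),\qquad \widehat v_\pm(x)=\frac{1}{nh\widehat f_\pm(x)}\sum_{i=1}^n k_i^\pm(x)R_i .$$

The indicators make the weights right-continuous in $x$. At any fixed $x$, these estimators equal those of Kang and Huh almost surely. A ratio with zero denominator is set to zero; on the ranges we use, this event has probability tending to zero and is disregarded. We assume:

(A.6) $K$ is a probability density vanishing outside $[0,1]$ and Lipschitz on $[0,1]$, with $K(0)>0$.

(A.7) $h\to0$ and $nh\to\infty$.

(A.8) $\kappa(x)=E(e_1^4\mid X_1=x)$ is bounded.

Conditions (A.1)–(A.6) are those of Kang and Huh, and (A.7) and (A.8) follow from theirs. They also require $nh/\log n\to\infty$, $nh^3\to0$, a conditional moment of order above four, and a Lipschitz $\kappa$, which their Remark allows to jump at $\tau$.

Let $\widehat\Delta(x)=\widehat v_+(x)-\widehat v_-(x)$. The process of interest is

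$$\varphi_n(z)=nh\{\widehat\Delta(\tau+z/n)-\widehat\Delta(\tau)\}.$$

Theorem 1 of Kang and Huh (2002) asserts that, on each interval $[-M,M]$, it converges weakly to

$$-\Delta K(0)|z|+\sigma W(z),\qquad \sigma^2=4\kappa(\tau)K(0)^2/f(\tau), \tag{2}$$

where $W$ is a two-sided Brownian motion.

To describe the actual behavior, define

$$\chi_i^u(z)=1\{X_i\le\tau+uh+z/n\}-1\{X_i\le\tau+uh\},$$

$$g_0(s)=-\frac{K(0)}{f(\tau)}(2s-v_+-v_-),\qquad g_{\pm1}(s)=\frac{K(1)}{f(\tau)}(s-v_\pm),$$

$$\psi_n(z)=\sum_{j=-1}^{1}\sum_{i=1}^n\chi_i^j(z)\,g_j(S_i). \tag{3}$$

The step process $\psi_n$ involves only observations within $|z|/n$ of the window ends $\tau-h$, $\tau$ and $\tau+h$.

**Theorem 1.** *Under (A.1)–(A.8), for every $M<\infty$,*

$$\sup_{|z|\le M}|\varphi_n(z)-\psi_n(z)|\xrightarrow{P}0 .$$

**Corollary 1.** *Under (A.1)–(A.8), for every $z\ne0$ and $\eta>0$,*

$$\liminf_{n\to\infty}P\{|\varphi_n(z)|\le\eta\}\ge e^{-3f(\tau)|z|}.$$

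*Consequently $\varphi_n(z)$ does not converge in law to the variable in (2), whatever value is given to $\sigma$.*

The conditions so far restrict only some moments of the errors. Section 3 shows that they do not guarantee a weak limit, even when all the conditions of Kang and Huh are added. We therefore introduce one more.

(A.9) The conditional law of $S_1$ given $X_1=x$ converges weakly to a law $G_+$ as $x\downarrow\tau$, and to a law $G_-$ as $x\uparrow\tau$.

This holds in the usual case $e_i=v^{1/2}(X_i)\varepsilon_i$ with $\varepsilon_i$ independent of $X_i$. Then $G_\pm$ is the law of $v_\pm\varepsilon_1^2$.

Let $\{T_{jk}\}_k$, $j=-1,0,1$, be independent Poisson processes of rate $f(\tau)$ on the real line. Given the points, attach independent marks $U_{jk}$. A mark has law $G_+$ if $j=1$, or if $j=0$ and $T_{jk}>0$, and has law $G_-$ otherwise. Define the two-sided compound Poisson process

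$$\varphi(z)=\sum_{j=-1}^1\sum_k\big(1\{T_{jk}\le z\}-1\{T_{jk}\le0\}\big)\,g_j(U_{jk}). \tag{4}$$

**Theorem 2.** *Under (A.1)–(A.9), for every $M<\infty$, $\varphi_n$ converges weakly to $\varphi$ in the Skorokhod space $D[-M,M]$.*

**Remark.** *By (A.8), uniform integrability and Fatou's lemma, $G_\pm$ has mean $v_\pm$ and a finite variance $s_\pm^2$. The moment formulas for compound Poisson sums give $E\varphi(z)=-\Delta K(0)|z|$ and, for $\pm z>0$,*

$$\operatorname{Var}\varphi(z)=\frac{|z|}{f(\tau)}\Big\{K(0)^2(4s_\pm^2+\Delta^2)+K(1)^2(s_+^2+s_-^2)\Big\}. \tag{5}$$

*So the drift in (2) is the correct mean, but the variance in (2) is in general not the correct variance.*

Finally we consider the location estimator. Let $Q\subset(0,1)$ be a closed interval containing $\tau$. Since $\widehat\Delta$ has jumps, its supremum need not be attained. We let $\widehat\tau$ be any estimator with values in $Q$ such that $\widehat\Delta(\widehat\tau)\ge\sup_Q\widehat\Delta-1/n$.

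**Theorem 3.** *Assume (A.1)–(A.8), and in addition $nh_1^2\to\infty$ and $nh^2\to\infty$. Then*

$$\widehat\tau-\tau=O_P(n^{-1}),\qquad \widehat\Delta(\widehat\tau)-\widehat\Delta(\tau)=O_P\{(nh)^{-1}\}.$$

## 3. Numerical properties

Two examples illustrate the results by exact calculation. In both, the design is uniform, $\tau=1/2$ and $K(u)=\frac{15}{8}(1-u^2)^2$ on $[0,1]$. Thus $K(1)=0$, and only the term $j=0$ is present in (3) and (4).

(a) Take $v_-=0.01$ and $v_+=0.09$, as in the first simulation setting of Kang and Huh, and let the errors be normal. Then $s_\pm^2=2v_\pm^2$, and the one-sided limits of $\kappa$ are $3v_\pm^2$. The table compares (4) with (2), using these one-sided limits in (2) as their Remark directs.

| | Limit (4) | Process (2) |
|---|---|---|
| Variance at $z=1$, divided by $K(0)^2$ | 0.0712 | 0.0972 |
| Variance at $z=-1$, divided by $K(0)^2$ | 0.0072 | 0.0012 |
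| Probability of the value $0$ at $z=1$ | $e^{-1}$ | 0 |

(b) Let $m=0$ and let $Y$ be conditionally symmetric given $X=x$. For $x\le\tau$, let $Y^2$ equal $8$ with probability $1/8$ and $0$ otherwise. For $x-\tau\in(2^{-(k+1)^2},2^{-k^2}]$, $k\ge1$, give $Y^2$ the law

$$H_0=\tfrac12\delta_0+\tfrac12\delta_4\quad(k\text{ even}),\qquad H_1=\tfrac45\delta_1+\tfrac15\delta_6\quad(k\text{ odd}),$$

where $\delta_a$ is the unit mass at $a$. Then $v=1$ on the left, $v=2$ on the right, $\kappa\equiv8$, and $Y$ is bounded. All the model assumptions of Kang and Huh hold.

For $n=2^{k^2+k}$ with $k$ large, the $k$th block covers $(\tau,\tau+M/n]$ except for a fraction $2^{-k-1}/M$. The proof of Theorem 2 therefore applies with $G_+=H_0$ along even $k$, and with $G_+=H_1$ along odd $k$. The two limits of $-\varphi_n(1)/K(0)$ have third cumulants $\int(2s-3)^3\,dH_0=49$ and $\int(2s-3)^3\,dH_1=145$. Hence $\varphi_n(1)$ has no limit in law, and (A.9) cannot simply be dropped from Theorem 2.

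## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is taken large. We write $\mathcal X=(X_1,\dots,X_n)$. The first lemma removes the effect of estimating $m$.

**Lemma 1.** *Assume (A.1)–(A.5). For some $c>0$, the event*

$$\mathcal E_n=\Big\{\inf_{0\le x\le1}\sum_jL\big((X_j-x)/h_1\big)\ge cnh_1\Big\}$$

*has probability tending to one. Moreover, if $a_i=a_{ni}(\mathcal X)\ge0$ and $E\sum_ia_i=O(1)$, then $\sum_ia_i|R_i-S_i|=o_P(1)$.*

*Proof.* The kernel $L$ is bounded away from zero on $I\cup(-I)$ for some nondegenerate interval $I\subset[0,1]$. Divide $[0,1]$ into $\lceil 2/(|I|h_1)\rceil$ equal cells. For each $x\in[0,1]$, one of the intervals $x\pm h_1I$ lies in $[0,1]$ and so contains a whole cell. Each cell count is binomial with mean at least $cnh_1$. By Chernoff's bound, the probability that some count falls below half its mean is at most $Ch_1^{-1}e^{-cnh_1/8}$. This tends to zero by (A.5), which proves the first claim.

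On $\mathcal E_n$, $\widehat m(X_i)$ is a weighted mean of the $Y_j$ with $|X_j-X_i|\le h_1$, and each weight is at most $C/(nh_1)$. Hence $d_i=\widehat m(X_i)-m(X_i)$ satisfies

$$E(d_i^2\mid\mathcal X)\le\rho_n:=C\{h_1^2+(nh_1)^{-1}\}\to0 .$$

Since $R_i-S_i=d_i^2-2e_id_i$, the Cauchy–Schwarz inequality gives $E(|R_i-S_i|\mid\mathcal X)\le C\rho_n^{1/2}$ on $\mathcal E_n$. Therefore $E\big(1_{\mathcal E_n}\sum_ia_i|R_i-S_i|\big)\to0$. ∎

**Proof of Theorem 1.** We treat the two signs together.

*Step 1: a law of large numbers.* For a bounded measurable $g$ vanishing outside $[0,1]$, let

$$A_g^\pm(t)=\frac1{nh}\sum_i g\Big(\pm\frac{X_i-\tau-t/n}{h}\Big)(S_i-v_\pm),\qquad |t|\le M .$$

By (A.8), its variance is at most $C/(nh)$. Its mean is

$$\int_0^1g(u)\{v(\tau+t/n\pm hu)-v_\pm\}f(\tau+t/n\pm hu)\,du .$$

The expression in braces is bounded, and it is $O(h)$ when $u>M/(nh)$. Hence

$$\sup_{|t|\le M}E|A_g^\pm(t)|\to0. \tag{6}$$

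Similarly, $\widehat f_\pm(\tau)$ has mean $f(\tau)+O(h)$ and variance $O\{(nh)^{-1}\}$, so it tends to $f(\tau)$ in probability. Now (6) with $g=K$, and Lemma 1 with $a_i=k_i^\pm(\tau)/(nh)$, give $\widehat v_\pm(\tau)\xrightarrow{P}v_\pm$.

*Step 2: two identities.* Put $w_i^\pm(z)=k_i^\pm(\tau+z/n)-k_i^\pm(\tau)$. Because $\sum_ik_i^\pm(\tau)\{R_i-\widehat v_\pm(\tau)\}=0$,

$$nh\{\widehat v_\pm(\tau+z/n)-\widehat v_\pm(\tau)\}=\frac{\sum_iw_i^\pm(z)\{R_i-\widehat v_\pm(\tau)\}}{\widehat f_\pm(\tau+z/n)}. \tag{7}$$

Let $K'$ be a bounded version of the almost everywhere derivative of $K$ on $(0,1)$, set to zero elsewhere. The kernel consists of a step $K(0)$ at $0$, a step $-K(1)$ at $1$, and the integral of $K'$. Thus

$$\pm w_i^\pm(z)=K(1)\chi_i^{\pm1}(z)-K(0)\chi_i^0(z)-\frac1{nh}\int_0^zK'\Big(\pm\frac{X_i-\tau-t/n}{h}\Big)dt. \tag{8}$$

*Step 3: substitution.* Let $a_i=\sup_{|z|\le M}|w_i^\pm(z)|$. Each $\chi$ term in (8) vanishes on $[-M,M]$ unless $X_i$ lies in a fixed interval of length $2M/n$. The integrand in (8) has expected absolute value at most $Ch$. Therefore $E\sum_ia_i=O(1)$.

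This has two consequences, both uniform in $|z|\le M$. First, the denominator in (7) differs from $\widehat f_\pm(\tau)$ by at most $\sum_ia_i/(nh)$, and so tends to $f(\tau)$ in probability. Second, replacing $R_i-\widehat v_\pm(\tau)$ by $S_i-v_\pm$ changes the numerator by at most

$$\sum_ia_i|R_i-S_i|+|\widehat v_\pm(\tau)-v_\pm|\sum_ia_i=o_P(1),$$

by Lemma 1 and Step 1. The new numerator is bounded in absolute value by $\sum_ia_i(S_i+v_\pm)$, which has bounded expectation.

Subtracting the two versions of (7) and inserting (8), we obtain, uniformly in $|z|\le M$,

$$\varphi_n(z)=\psi_n(z)-\frac1{f(\tau)}\int_0^z\{A_{K'}^+(t)+A_{K'}^-(t)\}\,dt+o_P(1).$$

The integral is bounded for all such $z$ by $\int_{-M}^M(|A_{K'}^+|+|A_{K'}^-|)\,dt$, whose expectation tends to zero by (6). ∎

**Proof of Corollary 1.** We have $\psi_n(z)=0$ whenever no $X_i$ falls in three given intervals of length $|z|/n$, located at $\tau-h$, $\tau$ and $\tau+h$. This event has probability $(1-p_n)^n$ with $np_n\to3f(\tau)|z|$. Theorem 1 now gives the inequality.

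By the portmanteau theorem, any limit law of $\varphi_n(z)$ gives mass at least $e^{-3f(\tau)|z|}$ to every $[-\eta,\eta]$, and hence to $\{0\}$. The variable in (2) is normal with nonzero mean, so it has no atom at zero, even when $\sigma=0$. ∎

**Proof of Theorem 2.** The Skorokhod distance is at most the uniform distance, so by Theorem 1 it suffices to treat $\psi_n$. On $[-M,M]$, this process depends only on the observations in the three disjoint intervals $\tau+jh+(-M/n,M/n]$, $j=-1,0,1$. Their number $N_n$ is binomial and converges in law to a Poisson variable with mean $6Mf(\tau)$.

Record each such observation as $(j,T,U)=(j,\,n(X_i-\tau-jh),\,S_i)$. Given $N_n$, these triples are independent, with a common law $P_n$ that does not depend on $N_n$. By continuity of $f$, (A.9) and dominated convergence, $P_n$ converges weakly to a law $P_\infty$. Under $P_\infty$, the pair $(j,T)$ is uniform on $\{-1,0,1\}\times(-M,M]$, and $U$ follows the rule for the marks in (4). A Poisson number of independent draws from $P_\infty$, with mean $6Mf(\tau)$, is exactly the system of marked points in (4) restricted to $(-M,M]$.

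For fixed $N$, consider the map

$$(j_k,T_k,U_k)_{k\le N}\longmapsto\sum_{k\le N}\big(1\{T_k\le\cdot\,\}-1\{T_k\le0\}\big)g_{j_k}(U_k)\in D[-M,M].$$

It is continuous wherever the $T_k$ are distinct and differ from $0$ and $\pm M$, since a piecewise linear change of time aligns the jumps. This set has probability one under $P_\infty^N$. The continuous mapping theorem gives convergence conditionally on $N_n=N$, and summing over $N$ completes the proof. ∎

The rest of this section is needed only for Theorem 3. We use an inequality of Hájek–Rényi type, and the integration by parts device of Nadaraya (1965).

**Lemma 2.** *Let $f$ be a bounded density on $[0,1]$, and let $\xi_i=\xi(X_i,Y_i)$ have a bounded conditional second moment given $X_i$. Put*

$$Z(x)=\sum_i\big(\xi_i1\{X_i\le x\}-E\,\xi_i1\{X_i\le x\}\big).$$

*Then, with $C$ independent of $n$, $y$ and $M>0$,*

$$E\sup_x|Z(x)|\le C\sqrt n,\qquad E\sup_{|z|\ge M}\frac{|Z(y+z/n)-Z(y)|}{|z|}\le\frac C{\sqrt M}.$$

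*Proof.* Let $\sigma_i$ be independent random signs, independent of the data. The symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1) gives

$$E\sup_{0\le z\le r}|Z(y+z/n)-Z(y)|\le2E\sup_{0\le z\le r}\Big|\sum_i\sigma_i\xi_i1\{y<X_i\le y+z/n\}\Big|.$$

Given the data, with the $X_i$ arranged in order, the sums on the right are partial sums of independent centered variables. By the inequalities of Doob and Jensen, the right side is at most

$$4\big(nE\,\xi_1^21\{y<X_1\le y+r/n\}\big)^{1/2}\le C\sqrt r .$$

Negative $z$ are handled in the same way. Taking $y=0$ and $r=n$ gives the first claim. Summing over the ranges $2^{k-1}M\le|z|\le2^kM$, $k\ge1$, gives the second. ∎

**Proof of Theorem 3.** Let $\mu$ be the finite signed measure $K(1)\delta_1-K(0)\delta_0-K'(u)\,du$ on $[0,1]$. Then

$$\pm k_i^\pm(x)=\int1\{X_i\le x\pm hu\}\,\mu(du),\qquad \pm w_i^\pm(z)=\int\chi_i^{\pm u}(z)\,\mu(du). \tag{9}$$

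*Step 1: localization.* By (9) and Lemma 2, $\sum_ik_i^\pm(x)\xi_i$ differs from its mean by $O_P(\sqrt n)=o_P(nh)$, uniformly in $x$. Since $L$ has bounded variation, the same argument gives

$$\sup_x\Big|\sum_jL\big((X_j-x)/h_1\big)e_j\Big|=O_P(\sqrt n)=o_P(nh_1).$$

Together with (A.3) and the event $\mathcal E_n$, this shows that $d=\max_i|d_i|=o_P(1)$. Also,

$$|R_i-S_i|\le(d+d^2)(1+S_i)\quad\text{for all }i. \tag{10}$$

Taking $\xi_i=1$ and $\xi_i=S_i$, we find that, uniformly on compact subsets of $(0,1)$,

$$\widehat f_\pm(x)=f(x)+o_P(1),\qquad \widehat v_\pm(x)=\int_0^1K(u)v(x\pm hu)\,du+o_P(1). \tag{11}$$

Hence $\widehat\Delta(x)=o_P(1)$ uniformly over $x\in Q$ with $|x-\tau|\ge h$, while $\widehat\Delta(\tau)\xrightarrow{P}\Delta$. It follows that $P(|\widehat\tau-\tau|<h)\to1$.

*Step 2: the range $1\le M\le|z|\le nh$.* In this step constants do not depend on $M$. We again use (7), whose denominators are $f(\tau)+o_P(1)$ uniformly, by (11).

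Every nonzero $\chi_i^u(z)$ has the sign of $z$, and $nE|\chi_1^u(z)|(1+S_1)\le C|z|$. So (9) and Lemma 2 with $\xi_i=1+S_i$ give

$$\sup_{|z|\ge1}|z|^{-1}\sum_i|w_i^\pm(z)|(1+S_i)=O_P(1).$$

By (10) and (11), replacing $R_i-\widehat v_\pm(\tau)$ by $S_i-v_\pm$ in (7) therefore costs $|z|\,o_P(1)$, uniformly. By (9) and Lemma 2 with $\xi_i=S_i-v_\pm$, each sum $\pm\sum_iw_i^\pm(z)(S_i-v_\pm)$ is within $|z|V_{n,M}$ of its mean. Here $V_{n,M}$ is free of $z$ and $EV_{n,M}\le C/\sqrt M$.

It remains to compute that mean. The weight $w_1^\pm(z)$ vanishes unless $|X_1-\tau|\le2h$, and $nE|w_1^\pm(z)|\le C|z|$. On the $\pm$ side of $\tau$ we have $v(X_1)-v_\pm=O(h)$. On the other side, $v(X_1)-v_\pm=\mp\Delta+O(h)$ and $k_1^\pm(\tau)=0$. The mean is thus

$$-\Delta f(\tau)\,1\{\pm z<0\}\;nh\int_0^{|z|/(nh)}K(u)\,du+O(h|z|).$$

By (A.6), $b=\inf_{0<s\le1}s^{-1}\int_0^sK(u)\,du$ is positive. So, with probability tending to one,

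$$\varphi_n(z)\le|z|\{-b\Delta+CV_{n,M}+o_P(1)\}\qquad\text{for all }M\le|z|\le nh,$$

where the $o_P(1)$ term is free of $z$.

The definition of $\widehat\tau$ gives $\varphi_n(n(\widehat\tau-\tau))\ge-h$. Step 1 and Markov's inequality now yield

$$\limsup_{n\to\infty}P(n|\widehat\tau-\tau|\ge M)\le C/\sqrt M,$$

which is the first claim. The second follows because $\sup_{|z|\le M}|\varphi_n(z)|=O_P(1)$ for each $M$, by Step 3 of the proof of Theorem 1. ∎
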